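# The Statistical Limit of Arbitrage in a Rolling-Window Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arbitrageurs learn alphas from returns that earlier arbitrage has already altered. We solve this fixed-point problem in a continuous-time economy with $N$ assets and Brownian noise of known covariance. Constant distortions in expected returns have an arbitrary joint distribution with finite second moment, arbitrage positions reduce expected returns linearly, and competitive Bayesian arbitrageurs observe only the last $T$ periods of returns. At every level of arbitrage capital, exactly one stationary equilibrium exists among all locally bounded trading rules. It solves an entropic optimal transport (Schrödinger) problem between the distortions and Gaussian noise, and repeated empirical Bayes learning is Sinkhorn's algorithm for this problem. Feedback changes the order of the statistical limit. Without it, the squared Sharpe ratio hidden from arbitrageurs is at most $N/T$. Under free entry it equals $\mathcal M/\sqrt T$ up to an error of $N/T$, where $\mathcal M$ is an explicit functional of the distortions that is proportional to $N$ when they are i.i.d. Yet returns over any $T$ periods are then distributed exactly as if all alphas were zero. For distortions with finite differential entropy, no level of capital makes squared alphas decay faster than $T^{-2/3}$.

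**Keywords:** Learning about Alphas, Limits to Arbitrage, Bounded Memory, Schrödinger Bridge, Empirical Bayes, Testing APT

## 1 Introduction

An arbitrageur who trades on an estimated alpha changes the returns from which the next arbitrageur will estimate it. Da, Nagel, and Xiu (2022), henceforth DNX, show that estimation error is itself a limit to arbitrage. They derive the best Sharpe ratio attainable from $T$ periods of data and construct an "all-weather" strategy that attains it. They argue that competition restrains only this feasible Sharpe ratio, so that true alphas can exceed what the arbitrage pricing theory (APT) of Ross (1976) permits. In their analysis, however, alphas are fixed parameters, independent of past noise. This cannot remain true once estimates are traded on. The question that motivates the theory is therefore left open: how much mispricing survives in a market whose arbitrageurs must learn?

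We answer it by closing their model. Each asset carries a constant distortion, which would be its alpha in the absence of arbitrage. Arbitrage positions reduce alphas linearly. As in DNX, a feasible strategy is a function of the last $T$ periods of returns, so arbitrageurs do not observe the positions that shaped those returns. Time is continuous and the noise is Brownian with known covariance. The only restriction on the joint distribution of the distortions is a finite second moment.

An equilibrium is a fixed point in the space of functions of return paths. The trading rule determines the stationary law of a nonlinear delay equation, and this law determines the Bayesian rule. Our main result solves the problem at every level of arbitrage capital. Among all locally bounded rules, including those that exploit the timing of returns or information across assets, there is exactly one stationary equilibrium. Its positions depend only on the alpha t-statistics. The joint law of distortions and t-statistics is the one closest in relative entropy to that of DNX, subject to a penalty on t-statistics that do not look like noise. Under free entry the penalty becomes a constraint, and the equilibrium is the Schrödinger bridge between the distortions and the standard normal distribution. The key step is to show that optimal learning forces returns to be reversible in time.

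Three implications follow. First, the statistical limit is of a different order in equilibrium. With exogenous alphas, a bounded feasible Sharpe ratio confines the infeasible squared Sharpe ratio to order $\sqrt{N/T}$ when $N\ge T$. Suppose instead that distortions are i.i.d. draws from a fixed nondegenerate distribution, that $1\ll T\ll N$, and that enough capital enters to keep the feasible Sharpe ratio bounded. The infeasible squared Sharpe ratio is then asymptotic to an explicit multiple of $N/\sqrt T$, which is larger by a factor of order $\sqrt N$. Moreover, if the distortions have finite differential entropy, no level of capital makes squared alphas decay faster than $T^{-2/3}$.

Second, arbitrageurs need not know the distribution of the distortions. The population version of the all-weather rule, written as a function of the density of t-statistics, remains exactly optimal under feedback. When arbitrageurs revise it in rounds, the market carries out Sinkhorn's algorithm.

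Third, the infeasible Sharpe ratio cannot be measured from $T$ periods of returns unless arbitrage capital is known. Every exogenous-alpha economy in our setting has the same $T$-period returns as equilibria in which the hidden squared Sharpe ratio is any integer multiple of its own. Under free entry, every test of zero alphas based on such a sample has power equal to its size.

The restriction on information is essential. An investor with a history twice as long and no price impact could recover nearly all of the hidden Sharpe ratio (Proposition 4). We also abstract from distortions that change over time and from the immediate price movement caused by a trade.

Our paper builds on models in which capital erodes alpha while investors learn, notably Berk and Green (2004) and Pástor and Stambaugh (2012). There, past capital is observed and its effect can be undone. Stein (2009) stresses that arbitrageurs do not observe aggregate arbitrage activity. Vives (1993) shows that learning slows down when the data are generated by other learners, Honkapohja and Mitra (2003) study learning with bounded memory, and Martin and Nagel (2022) study high-dimensional learning about cash flows. More recently, Bonart (2026) obtains white returns as the limit of rounds of arbitrage in a linear Gaussian setting, and Bonacorsi (2026) studies competition for decaying alphas that take time to certify. To our knowledge, the equilibrium of Bayesian arbitrageurs who learn from a rolling window of their own market's returns has not been characterized before.

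Our paper is also related to work that connects the Kyle (1985) model to optimal transport and its entropic version; see Back et al. (2020), Acciaio and Çetin (2026), and Viswanathan and Xing (2026). Order flow in that model also looks like noise, and the functional $\mathcal M$ appears there as the insider's profit. The transport in those papers is carried out by a strategic insider over a finite horizon. In our economy nobody has private information, and the bridge arises as the stationary law of a delay equation.

On the technical side, we borrow the entropy approach to time reversal from Föllmer (1985), and the theory of the Schrödinger problem from Csiszár (1975) and Rüschendorf and Thomsen (1993). The penalized version of that problem is due to Chizat et al. (2018). Delay equations with equilibrium-type stationary laws are studied by Holubec et al. (2022), and feedback from a trailing displacement by Kopp and Klapp (2023). We prove the stationary law that we need in the appendix.

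Section 2 derives the equilibrium and bounds the alphas that survive in it. Section 3 shows how arbitrageurs can learn the equilibrium portfolio. Section 4 examines what an econometrician can measure, and Section 5 concludes. All proofs are in the appendix.

## 2 Statistical Limit of Arbitrage in Equilibrium

### 2.1 A Toy Model

Consider one asset with unit volatility and a distortion $a\sim\mathcal N(0,s^2)$. Arbitrageurs trade on the trailing mean return $\bar r_t$ over $T$ periods, so that alpha becomes $\alpha_t=a-k\bar r_t$ for some $k\ge0$. Lemma A2 shows that in the steady state

$$\bar r_t\mid a\ \sim\ \mathcal N\Big(\frac{a}{1+k},\ \frac{1}{T(1+k)}\Big).$$

Trading shrinks the signal by the factor $1+k$, but it shrinks the standard deviation of the noise only by $\sqrt{1+k}$. The effective sample size falls from $T$ to $T/(1+k)$. With $v=Ts^2$, the remaining mispricing satisfies

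$$T\,\mathrm E(\alpha_t^2)=\frac{v}{(1+k)^2}+\frac{k^2}{1+k}. \tag{1}$$

Let positions be proportional to perceived alpha, so that $k\bar r_t=\kappa\,\mathrm E(\alpha_t|\bar r_t)$, where $\kappa$ measures arbitrage capital. Bayes' rule gives

$$\frac{\kappa}{1+\kappa}=\frac{k}{1+k}+\frac kv .$$

Under free entry, $\kappa=\infty$, we obtain $k(1+k)=v$. Then (1) equals $k$, and $\mathrm E(\alpha_t^2)\sim s/\sqrt T$ as $T\to\infty$. Had arbitrageurs observed returns free of their own impact, the mean squared alpha would have been below $1/T$.

Expression (1) is minimized at $k(k+1)(k+2)=2v$, which is strictly below the free-entry value of $k$. At this minimum $\mathrm E(\alpha_t^2)$ is of order $T^{-2/3}$, and further capital makes the market less efficient.

The toy model assumes a normal distortion and a linear rule based on one statistic. We now remove these restrictions.

### 2.2 Factor Model Setup

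Let $R_t$ be the $N\times1$ vector of cumulative returns net of their factor component. Alternatively, $R_t$ may collect the returns on a basis of factor-neutral portfolios. It follows

$$dR_t=\alpha_t\,dt+\Sigma_u^{1/2}dB_t,\qquad \alpha_t=a-x_t. \tag{2}$$

Here $B$ is a standard Brownian motion, $\Sigma_u$ is a known positive definite matrix, $a$ is the vector of distortions, and $x_t$ is the impact of arbitrage. The entries of $a$ may be dependent, and $\Sigma_u$ need not be diagonal. We write

$$S_0^2=\mathrm E(a^\intercal\Sigma_u^{-1}a)<\infty$$

for the infeasible squared Sharpe ratio before arbitrage. Assumption A1 in the appendix states these conditions formally.

Let $\mathcal G_t$ be the information in the window of returns $(R_u-R_{t-T})_{t-T\le u\le t}$. Competitive myopic arbitrageurs with aggregate risk tolerance $\tau$ hold $w_t=\tau\Sigma_u^{-1}\mathrm E(\alpha_t|\mathcal G_t)$. The rest of the market absorbs this position at a cost proportional to its risk, so that $x_t=\lambda\Sigma_uw_t$. With $\kappa=\lambda\tau$, we have $x_t=\kappa\,\mathrm E(\alpha_t|\mathcal G_t)$, or equivalently

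$$x_t=\delta\,\mathrm E(a|\mathcal G_t),\qquad \delta=\frac{\kappa}{1+\kappa}\in[0,1]. \tag{3}$$

The case $\kappa=0$ is the exogenous-alpha economy of DNX in continuous time. The case $\kappa=\infty$, or $\delta=1$, is free entry. Condition (3) then says that $\mathrm E(\alpha_t|\mathcal G_t)=0$, and the linear form of the impact plays no role.

### 2.3 Feasible Rules and Equilibrium

**Definition 1.** *A feasible rule specifies $x_t$ as a time-invariant Borel function of the window of returns. The function must be bounded on sets of paths that are bounded in the supremum norm.*

**Definition 2.** *A stationary equilibrium consists of a feasible rule and a law for $(a,R)$ such that (2) and (3) hold for $t\ge T$, and the law of $\big(a,(R_{h+t}-R_h)_{t\ge0}\big)$ does not depend on $h\ge0$.*

We measure the infeasible and the optimal feasible Sharpe ratios by their root mean squares:

$$(S^\star)^2=\mathrm E\big(\alpha_t^\intercal\Sigma_u^{-1}\alpha_t\big),\qquad (S^{\rm OPT})^2=\mathrm E\big(\mathrm E(\alpha_t|\mathcal G_t)^\intercal\Sigma_u^{-1}\mathrm E(\alpha_t|\mathcal G_t)\big).$$

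We call $(S^\star)^2-(S^{\rm OPT})^2$ the *hidden* squared Sharpe ratio. By (3), $S^{\rm OPT}\le S_0/(1+\kappa)$. Enough capital therefore pushes the feasible Sharpe ratio below any positive arbitrage cost. Our results hold for every $\kappa$, and so they do not depend on how entry is modeled.

### 2.4 Characterization of the Equilibrium

Define the standardized distortions and the t-statistics by

$$\theta=T^{1/2}\Sigma_u^{-1/2}a,\qquad z_t=T^{-1/2}\Sigma_u^{-1/2}(R_t-R_{t-T}).$$

Let $G$ be the law of $\theta$, let $\phi$ denote the $\mathcal N(0,\mathbb I_N)$ law and its density, and let $D(\cdot\|\cdot)$ denote relative entropy. Without arbitrage, $(\theta,z_t)$ has the law $\Pi_0$ under which $z_t\mid\theta\sim\mathcal N(\theta,\mathbb I_N)$.

For a law $\Pi$ of $(\theta,z)$ with first marginal $G$ and second marginal $\nu$, put

$$F(\Pi)=D(\Pi\|\Pi_0)+\kappa D(\nu\|\phi). \tag{4}$$

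When $\kappa=\infty$, the second term is read as the constraint $\nu=\phi$. We also consider the following system for real-valued functions $\chi$, $\Gamma$, and $\Psi$ on $\mathbb R^N$:

$$e^{\chi(\theta)}=\int e^{\theta^\intercal z-\Psi(z)}\phi(dz),\qquad e^{\Gamma(z)}=\int e^{\theta^\intercal z-\chi(\theta)}G(d\theta),\qquad \Psi=\delta\,\Gamma. \tag{5}$$

In any solution, $\Gamma$ and $\Psi$ are smooth and convex.

**Theorem 1.** *Suppose that Assumption A1 holds, and let $\kappa\in[0,\infty]$. A stationary equilibrium exists and is unique, in the sense that the law of $(a,R)$ is unique and the rule is unique up to a null set. System (5) has a solution, and every solution describes the equilibrium as follows.*

*(a) The impact of arbitrage is $x_t=T^{-1/2}\Sigma_u^{1/2}\nabla\Psi(z_t)$.*

*(b) The law of $(\theta,z_t)$ is the unique minimizer of (4), and equals*

$$\Pi(d\theta,dz)=e^{\theta^\intercal z-\chi(\theta)-\Psi(z)}\,G(d\theta)\,\phi(dz). \tag{6}$$

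*(c) Given $z_t$, the window of returns is a Brownian bridge independent of $a$.*

*(d) If $\kappa=\infty$, returns over any interval of length $T$ have the law of $\Sigma_u^{1/2}B$.*

Part (c) says that the t-statistics are sufficient. This is immediate when alphas are constant, but not here, because alpha moves within the window in response to returns that arbitrageurs no longer see. By part (b), the free-entry equilibrium is the entropic optimal coupling of $G$ and $\phi$.

The proof of uniqueness compares the drift of returns with their drift in reversed time. Stationarity implies that the two drifts have the same mean square and the same covariance with $a$. Condition (3) then makes their inner product as large as the Cauchy–Schwarz inequality allows, so they coincide. Equating the forward and backward likelihoods yields (6).

### 2.5 Bounds on Surviving Alphas

The size of equilibrium alphas is governed by the largest covariance that the distortions can have with Gaussian noise:

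$$\mathcal M=\sup\big\{\mathrm E(\xi^\intercal\Sigma_u^{-1/2}a):\ \xi\sim\mathcal N(0,\mathbb I_N)\big\}.$$

The supremum is over all couplings of $\xi$ and $a$. We also use the entropy power $\mathcal E=(2\pi e)^{-1}\exp\{2\,\mathrm{ent}(\Sigma_u^{-1/2}a)/N\}$, where $\mathrm{ent}$ denotes differential entropy. We set $\mathcal E=0$ if $a$ has no density. Neither quantity depends on $T$.

**Theorem 2.** *Suppose that Assumption A1 holds. For all $N$, $T$, and $\kappa\in[0,\infty]$, the equilibrium satisfies*

$$\frac{\mathcal M}{\sqrt T}-\frac NT-S_0\,S^{\rm OPT}\ \le\ (S^\star)^2-(S^{\rm OPT})^2\ \le\ \frac{\mathcal M}{\sqrt T}, \tag{7}$$

*and*

$$(S^\star)^2\ \ge\ \frac{N\mathcal E^{1/3}}{T^{2/3}}-\frac NT. \tag{8}$$

Under free entry $S^{\rm OPT}=0$, and (7) determines $(S^\star)^2$ to within $N/T$. The toy model shows that the exponent $2/3$ in (8) cannot be improved.

For comparison, when $\kappa=0$ the sample mean estimates $a$ without bias, so the hidden squared Sharpe ratio is at most $N/T$. Trading on the sample mean also shows, as in Section 2.1 of DNX, that $S^{\rm OPT}\le C$ implies

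$$(S^\star)^2\le C^2+C\sqrt{N/T}. \tag{9}$$

The next corollary shows that (9) fails by a factor of order $\sqrt N$ in equilibrium.

**Corollary 1.** *Suppose that $\Sigma_u=\mathrm{diag}(\sigma_i^2)$ and that the $a_i/\sigma_i$ are i.i.d. with a fixed nondegenerate distribution, finite variance, and quantile function $Q$. Let $T\to\infty$ and $T/N\to0$, and let $\kappa$ vary in any way that keeps $S^{\rm OPT}$ bounded. Then*

$$(S^\star)^2=(1+o(1))\,\frac{N}{\sqrt T}\int_0^1Q(u)\,\Phi^{-1}(u)\,du,$$

*where $\Phi$ is the standard normal cdf. The integral is strictly positive.*

The surviving alphas are mostly transitory. Under free entry their persistent part, $\mathrm E(\alpha_t|a)$, has a squared Sharpe ratio of at most $N/T$ (Lemma A4). The remainder comes from arbitrageurs' response to noise.

We next turn to rare alphas, the leading example of DNX.

**Corollary 2.** *Suppose that $\Sigma_u=\sigma^2\mathbb I_N$ and $\kappa=\infty$. Let the $a_i$ be i.i.d., equal to $\pm\mu$ with probability $\rho/2$ each and to zero otherwise, where $\mu>0$. As $\rho\to0$, uniformly in $\mu$, $\sigma$, $N$, and $T$,*

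$$\frac{(S^\star)^2}{S_0^2}=(1+o(1))\min\left\{1,\ \frac{\sqrt{2\log(1/\rho)}}{T^{1/2}\mu/\sigma}\right\}.$$

Corollary 2 of DNX shows that exogenous alphas are learned almost perfectly once $T^{1/2}\mu/\sigma$ exceeds $\sqrt{2\log(1/\rho)}$ by a diverging margin. In equilibrium, arbitrageurs push the t-statistics of such assets back to this threshold, where they can no longer be told apart from the tail of the noise. If signals are twice as strong as the threshold, half of the original squared Sharpe ratio survives unlimited capital.

## 3 Constructing the Equilibrium Arbitrage Portfolio

Theorem 1 appears to require that arbitrageurs know $G$ and understand the feedback. The next result shows that the density of the t-statistics is enough.

**Proposition 1.** *Suppose that Assumption A1 holds and that $x_t=T^{-1/2}\Sigma_u^{1/2}\nabla\Psi(z_t)$ for an arbitrary smooth convex function $\Psi$. Given $a$, the law of the window converges in total variation to a unique steady state from any initial history. If $\nu$ is the steady-state density of $z_t$, then in the steady state*

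$$\mathrm E(\alpha_t|\mathcal G_t)=T^{-1/2}\Sigma_u^{1/2}\big(z_t+\nabla\log\nu(z_t)\big). \tag{10}$$

Equation (10) is Tweedie's formula (Efron, 2011). With constant alphas it gives the posterior mean that the all-weather strategy of DNX estimates. An arbitrageur who applies it in the mistaken belief that alphas are constant therefore holds exactly the optimal portfolio. This suggests the following process of adjustment.

**Algorithm 1** (Repeated All-Weather Learning). *Start from $\Psi_0=0$. For $n=0,1,2,\dots$:*

*S1. Arbitrageurs follow the rule given by $\nabla\Psi_n$. Let $\Pi_n$ be the steady-state law of $(\theta,z_t)$, and let $\nu_n$ be the density of $z_t$.*

*S2. They update the rule by setting $\Psi_{n+1}=\delta\,\big(\Psi_n+\log(\nu_n/\phi)\big)$.*

For finite $\kappa$, Step S2 means that a fraction $1/(1+\kappa)$ of capital switches to the portfolio implied by (10), while the rest keeps the existing average rule. For $\kappa=\infty$, incumbents keep their rule and one new unit of capital trades on (10).

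**Theorem 3.** *Suppose that Assumption A1 holds, and let $\Pi$ be the equilibrium law (6). Every $\Psi_n$ is smooth and convex, and Algorithm 1 coincides with the Sinkhorn iteration for (5). If $\kappa<\infty$, then*

$$D(\Pi\|\Pi_n)\le\tfrac12\,\delta^n\,TS_0^2 .$$

*If $\kappa=\infty$, then $\sum_{n\ge0}D(\phi\|\nu_n)\le\frac12TS_0^2$.*

In each round, the market performs one half of a Sinkhorn step by settling into its steady state, and the arbitrageurs perform the other half. This identification is the new part of the theorem. The rates follow from a standard entropy argument; see Csiszár (1975) and Léger (2021).

Theorem 3 treats $\nu_n$ as known. With i.i.d. assets it is a product of identical univariate densities, which the cross-section of t-statistics reveals as $N$ grows. We do not analyze the sampling error in this step.

## 4 Estimating the Infeasible Sharpe Ratio

DNX estimate $(S^\star)^2$ from products of returns at distinct dates. In continuous time, their estimator is $(\widehat S^\star)^2=(z_t^\intercal z_t-N)/T$.

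**Proposition 2.** *Suppose that Assumption A1 holds. In equilibrium,*

$$\mathrm E\big((\widehat S^\star)^2\big)=(S^{\rm OPT})^2+\frac{(S^\star)^2-(S^{\rm OPT})^2}{1+\kappa},\qquad D(\nu\|\phi)\le\frac{TS_0^2}{2(1+\kappa)^2}.$$

The true gap between the infeasible and feasible squared Sharpe ratios is thus $1+\kappa$ times the expected measured gap. In addition, abundant capital makes the t-statistics nearly standard normal whatever the distortions are. A nearly normal histogram, computed from samples no longer than the arbitrageurs' window, need not mean that mispricing is rare or weak.

No other estimator based on the window can repair this bias without further information.

**Proposition 3.** *Consider any economy that satisfies Assumption A1 with $\kappa=0$, and any integer $n\ge1$. There is another distribution of distortions, also satisfying Assumption A1, whose equilibrium at $\kappa=n-1$ has the same law of returns on every window of length $T$, the same $S^{\rm OPT}$, and a hidden squared Sharpe ratio $n$ times as large.*

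A longer history does reveal the hidden alphas.

**Proposition 4.** *Suppose that Assumption A1 holds. An investor who has no price impact, knows the equilibrium, and observes the last $T+T'$ periods of returns attains a mean squared Sharpe ratio of at least $(S^\star)^2-N/T'$.*

In the setting of Corollary 1, this investor captures a share of $(S^\star)^2$ that tends to one as soon as $T'/\sqrt T\to\infty$. Thus a market can be exactly efficient with respect to the data its arbitrageurs use, and highly profitable for an investor with slightly more.

## 5 Conclusion

When arbitrageurs learn from a rolling window of returns that they have themselves altered, the stationary equilibrium is unique and solves a Schrödinger problem. Under free entry, competition removes all evidence of mispricing from the window, while squared alphas decline only at the rate $T^{-1/2}$. A low feasible Sharpe ratio then shows that arbitrage capital is abundant, and it does not show that pricing errors are as small as the APT predicts. Our results concern constant distortions and a common window. Time-varying distortions and an endogenous choice of window remain open.

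## Appendix A Mathematical Proofs

**Assumption A1.** *The following conditions hold:*

*(a) $\Sigma_u$ is nonrandom and positive definite. The random vector $a$ does not change over time, and $\mathrm E(a^\intercal\Sigma_u^{-1}a)<\infty$.*

*(b) $R$ is continuous with $R_0=0$. In (2), $(B_t-B_T)_{t\ge T}$ is a standard Brownian motion in the filtration generated by $a$ and $R$.*

### A.1 Notation and Standard Results

We rescale time and returns by setting $Y_t=T^{-1/2}\Sigma_u^{-1/2}R_{tT}$. The window is then $\omega_t=(Y_{t-1+s}-Y_{t-1})_{0\le s\le1}$, and $z_t=\omega_t(1)$. With $X$ denoting the rescaled rule and $B$ the rescaled Brownian motion, (2) becomes

$$dY_t=b_t\,dt+dB_t,\qquad b_t=\theta-X(\omega_t),\qquad t\ge1.$$

Let $\mathbb W$ be Wiener measure on paths of unit length. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$ norm of a random vector. Put $\widehat\theta_t=\mathrm E(\theta|\omega_t)$ and $\bar b_t=\mathrm E(b_t|\omega_t)$. We drop the time index in stationary expectations. In equilibrium,

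$$X=\delta\widehat\theta,\qquad \bar b=(1-\delta)\widehat\theta,\qquad \|b\|^2=T(S^\star)^2,\qquad \|\bar b\|^2=T(S^{\rm OPT})^2. \tag{A.1}$$

All these variables are square integrable, since $\|\widehat\theta\|^2\le\|\theta\|^2=TS_0^2$.

We use three forms of Girsanov's theorem; see Liptser and Shiryaev (2001, Chapter 7), Föllmer (1985), and Léonard (2012). Let $\zeta$ be an initial random element and $W$ a continuous process on a bounded interval, started at zero. Let $P$ be their joint law, and let $P^0$ be the product of the law of $\zeta$ and Wiener measure. We say that $W$ has drift $c$ if $c$ is adapted to the filtration of $(\zeta,W)$ and $W-\int c\,dt$ is a Brownian motion in that filtration.

**(G1)** $D(P\|P^0)<\infty$ if and only if $W$ has a drift with $\mathrm E\int|c|^2dt<\infty$. In that case $D(P\|P^0)=\frac12\mathrm E\int|c|^2dt$, and $P$-almost surely
$$\log(dP/dP^0)=\int c^\intercal dW-\tfrac12\int|c|^2dt.$$

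**(G2)** If $W$ has a drift given by a nonanticipative functional with $\int|c|^2dt<\infty$ on every path, then $P$ and $P^0$ are equivalent, with the same density formula.

**(G3)** If $W$ has a square-integrable drift $c$ in a larger filtration, then its drift in its own filtration is the conditional expectation of $c_t$ given its own past.

The symbol $d^*Y$ denotes the backward Itô integral. It is the Itô integral for the time-reversed path, so its Riemann sums use right endpoints.

### A.2 The Steady State under a Convex Rule

The first lemma is a two-sided Itô formula in the spirit of Pardoux and Protter (1987).

**Lemma A1.** *Let $Y$ be a Brownian motion, let $U$ be smooth, and let $0<h\le1$. Almost surely,*

$$U(z_{1+h})-U(z_1)=\int_0^h\nabla U(z_{1+t})^\intercal dY_{1+t}-\int_0^h\nabla U(z_{1+t})^\intercal d^*Y_t .$$

*Proof.* Take dyadic partitions $(t_k)$ of $[0,h]$. Put $\Delta_k^+=Y_{1+t_{k+1}}-Y_{1+t_k}$ and $\Delta_k^-=Y_{t_{k+1}}-Y_{t_k}$. Let $U_k$, $g_k$, and $A_k$ be the value, gradient, and Hessian of $U$ at $z_{1+t_k}$. The increment of $z$ is $\Delta_k^+-\Delta_k^-$. Up to errors of order $|\Delta_k^+|^3+|\Delta_k^-|^3$, whose sum vanishes in the limit, Taylor's formula gives

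$$\begin{aligned}U_{k+1}-U_k&=\tfrac12(g_k+g_{k+1})^\intercal(\Delta_k^+-\Delta_k^-)\\&=g_k^\intercal\Delta_k^+-g_{k+1}^\intercal\Delta_k^-+\tfrac12(g_{k+1}-g_k)^\intercal(\Delta_k^++\Delta_k^-)\\&=g_k^\intercal\Delta_k^+-g_{k+1}^\intercal\Delta_k^-+\tfrac12\big(\Delta_k^{+\intercal}A_k\Delta_k^+-\Delta_k^{-\intercal}A_k\Delta_k^-\big).\end{aligned}$$

The sums of the first two terms converge in probability to the two stochastic integrals. Each of the two quadratic sums converges almost surely to $\int_0^h\mathrm{tr}\,\nabla^2U(z_{1+t})\,dt$. This uses only the continuity of the integrand and the pathwise quadratic covariation of $Y$ (Föllmer, 1981), and requires no adaptedness. The two quadratic sums therefore cancel. ∎

**Lemma A2.** *Fix $\theta$ and a smooth convex $\Psi$, and define $\chi$ by the first equation in (5). For every initial window, the equation $dY_t=(\theta-\nabla\Psi(z_t))dt+dB_t$ has a unique global solution. The law*

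$$P_\theta(d\omega)=\exp\{\theta^\intercal\omega(1)-\Psi(\omega(1))-\chi(\theta)\}\,\mathbb W(d\omega)$$

*is invariant for $\omega_t$. The law of $\omega_t$ converges to $P_\theta$ in total variation from every initial window.*

*Proof.* Since $\Psi$ is bounded below by an affine function, $\chi$ is finite.

On $[1,2]$, write $z_t=y_t+e_t$, where $e_t=Y_1-Y_{t-1}+B_t-B_1$ is a given continuous path. Then $y_1=0$ and $\dot y=\theta-\nabla\Psi(y+e)$. This equation is locally Lipschitz. Convexity gives $y^\intercal\dot y\le|y|\,|\theta-\nabla\Psi(e_t)|$, which rules out explosion. Repeating the argument on successive intervals gives a unique global solution, and $\omega_t$ is a time-homogeneous Markov process.

Let $\omega_1\sim P_\theta$, let $h\le1$, and put $U(z)=\theta^\intercal z-\Psi(z)-\chi(\theta)$. By (G2), the law of $Y$ on $[0,1+h]$ has log density

$$U(z_1)+\int_0^h\nabla U(z_{1+t})^\intercal dY_{1+t}-\frac12\int_0^h|\nabla U(z_{1+t})|^2dt$$

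with respect to Wiener measure. By Lemma A1, this equals

$$U(z_{1+h})+\int_0^h\nabla U(z_{1+t})^\intercal d^*Y_t-\frac12\int_0^h|\nabla U(z_{1+t})|^2dt .$$

The second expression is the first one evaluated at the reversed path $u\mapsto Y_{1+h}-Y_{1+h-u}$. Reversal preserves Wiener measure, so it preserves the law of $Y$ on $[0,1+h]$. Hence $\omega_{1+h}$ has the law of the reversal of $\omega_1$. Reversing a window leaves its endpoint unchanged, so this law is $P_\theta$. This proves invariance.

Finally, by (G2), the law of $\omega_2$ is equivalent to $\mathbb W$ for every initial window. Doob's theorem states that a Markov chain with an invariant probability and mutually equivalent transition laws converges in total variation from every starting point (Kulik and Scheutzow, 2015). The distance to $P_\theta$ is nonincreasing in $t$, so convergence holds in continuous time as well. ∎

### A.3 The Schrödinger System

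**Lemma A3.** *(i) System (5) has a solution. (ii) Suppose that $\Pi$ is given by (6) for a solution of (5), with $D(\Pi\|G\otimes\phi)<\infty$ and $\mathrm E_\Pi|z|^2<\infty$. Then $\Pi$ is the unique minimizer of $F$.*

*Proof.* (i) We have $F(G\otimes\phi)=\frac12\|\theta\|^2<\infty$. The functional $F$ is weakly lower semicontinuous, and the sublevel sets of $D(\cdot\|\Pi_0)$ are weakly compact. Hence a minimizer $\Pi$ exists. Put $f=d\Pi/d\Pi_0$ and $q=d\nu/d\phi$. Note that $\Pi_0$ is equivalent to $G\otimes\phi$, with log density $\theta^\intercal z-|\theta|^2/2$.

Suppose first that $\kappa<\infty$, and let $\Pi'=G\otimes\phi$. Convexity, together with an exact computation on $\{f=0\}$, gives

$$F\big((1-\epsilon)\Pi+\epsilon\Pi'\big)\le(1-\epsilon)F(\Pi)+\epsilon F(\Pi')+\Pi'(f=0)\,\epsilon\log\epsilon .$$

Letting $\epsilon\to0$, minimality forces $f>0$ almost everywhere.

Next, perturb $\Pi$ to $(1+\epsilon g)\Pi$, where $g$ is bounded and $\mathrm E_\Pi(g|\theta)=0$. The first-order condition is $\mathrm E_\Pi\{g(\log f+\kappa\log q)\}=0$. The term in parentheses is integrable because $F(\Pi)<\infty$. Since $g$ is arbitrary, this term is a function of $\theta$ alone. Thus $\Pi$ has the form (6) for finite measurable functions $\chi$ and $\Psi=\kappa\log q$.

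For $\kappa=\infty$, we use the structure theorem for Schrödinger bridges (Rüschendorf and Thomsen, 1993; Nutz, 2022, Theorem 2.1). It states that if the reference law is equivalent to the product of the prescribed marginals, and some coupling has finite relative entropy, then the log density of the minimizer is a sum of finite measurable functions of the two coordinates. This again gives the form (6).

In both cases, define $\Gamma$ by the second equation in (5). Then $q=e^{\Gamma-\Psi}$ almost everywhere. So $\Gamma$ is convex and finite almost everywhere, and hence finite and smooth everywhere. Using $\Psi=\kappa\log q$, or $q=1$ when $\kappa=\infty$, we get $\Psi=\delta\Gamma$. The first equation in (5) holds because the first marginal of $\Pi$ is $G$. Modifying $\chi$ and $\Psi$ on null sets yields a solution.

(ii) Both $\theta^\intercal z$ and the log density in (6) are $\Pi$-integrable, so $\chi+\Psi$ is too. Each of $\chi$ and $\Psi$ is convex and therefore bounded below by an affine function. Hence each is integrable.

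Let $\Pi'$ have first marginal $G$, second marginal $\nu'$, and $F(\Pi')<\infty$. If $\kappa=0$, then $\Psi=0$. Otherwise $\nu'$ has a finite second moment, so the negative part of $\Psi$ is $\nu'$-integrable. Therefore

$$D(\Pi'\|\Pi)=D(\Pi'\|\Pi_0)+\int\big(\chi-\tfrac12|\theta|^2\big)dG+\int\Psi\,d\nu' .$$

For $\kappa<\infty$, system (5) gives $\Psi=\kappa\log(d\nu/d\phi)$. Thus $\int\Psi\,d\nu'\le\kappa D(\nu'\|\phi)$, with equality at $\nu'=\nu$. For $\kappa=\infty$, we have $\nu'=\nu=\phi$. Comparing with the case $\Pi'=\Pi$ gives $D(\Pi'\|\Pi)\le F(\Pi')-F(\Pi)$ in both cases. ∎

### A.4 Proof of Theorem 1

*Existence.* Take any solution of (5), and set $X(\omega)=\nabla\Psi(\omega(1))$. Draw $\theta\sim G$ and $\omega_1\sim P_\theta$. By Lemma A2, the resulting economy is stationary. The posterior of $\theta$ given the window is $e^{\theta^\intercal z-\chi(\theta)-\Gamma(z)}G(d\theta)$, and its mean is $\nabla\Gamma(z)$. Hence $X=\delta\widehat\theta$, which is (3).

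Statements (a) and (c), and formula (6), hold by construction. The window has density $e^{(1-\delta)\Gamma(z)}$ with respect to $\mathbb W$, which gives (d).

*Uniqueness.* Take an arbitrary stationary equilibrium. Let $P$ be the law of $(\theta,\omega_1,\omega_2)$. Let $P_1$ be the law of $(\theta,\omega_1)$, which is also the law of $(\theta,\omega_2)$.

**Step 1: The forward and backward likelihoods.** The drift $b_t$ is bounded on $[1,2]$ along every continuous path. By (G1) and (G2), $P$ is equivalent to $P_1\otimes\mathbb W$, and $D(P\|P_1\otimes\mathbb W)=\frac12\|b\|^2$.

Integrating out $\omega_1$ shows that $P_1$ is equivalent to $G\otimes\mathbb W$, with $D(P_1\|G\otimes\mathbb W)\le\frac12\|b\|^2$. Let $p>0$ be its density. Then $P$ is equivalent to $G\otimes\mathbb W\otimes\mathbb W$, with log density

$$\log p(\theta,\omega_1)+\int_0^1b_{1+t}^\intercal\,dY_{1+t}-\frac12\int_0^1|b_{1+t}|^2dt. \tag{A.2}$$

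Now apply the chain rule for entropy in the opposite order. Since $(\theta,\omega_2)$ also has law $P_1$, the expected relative entropy of $\omega_1$ given $(\theta,\omega_2)$, with respect to $\mathbb W$, equals $\frac12\|b\|^2$.

Apply (G1) with $\zeta=(\theta,\omega_2)$ and $W_u=Y_1-Y_{1-u}$. Let $\mathcal H_t$ be generated by $\theta$ and the increments of $Y$ on $[t,2]$. We obtain a backward drift $(c_t)_{0\le t\le1}$, with $c_t$ measurable with respect to $\mathcal H_t$, such that

$$\int_0^1\|c_t\|^2dt=\|b\|^2, \tag{A.3}$$

and such that (A.2) also equals

$$\log p(\theta,\omega_2)+\int_0^1c_t^\intercal\,d^*Y_t-\frac12\int_0^1|c_t|^2dt. \tag{A.4}$$

Moreover, for $0\le t<t'\le1$ and any square-integrable $\mathcal H_{t'}$-measurable vector $f$,

$$\mathrm E\{f^\intercal(Y_{t'}-Y_t)\}=\int_t^{t'}\mathrm E(f^\intercal c_s)\,ds. \tag{A.5}$$

Taking $f=\theta$ and using stationarity, we get

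$$\int_0^1\mathrm E(\theta^\intercal c_t)\,dt=\mathrm E(\theta^\intercal Y_1)=\mathrm E\{\theta^\intercal(Y_2-Y_1)\}=\mathrm E(\theta^\intercal b). \tag{A.6}$$

**Step 2: A window predicts the past no better than the future.** We show that

$$\int_0^1\mathrm E(\widehat\theta_{1+t}^\intercal c_t)\,dt\le\|\widehat\theta\|\,\|\bar b\|. \tag{A.7}$$

Let $\mathcal Y_{[s,t]}$ be generated by the increments of $Y$ on $[s,t]$, without $\theta$. For $s\le1$, let $K(s)$ be the relative entropy, with respect to Wiener measure, of the increments of $Y$ over an interval of length $s$. By stationarity, (G3), and (G1),

$$K(s)=\frac12\int_1^{1+s}\big\|\mathrm E(b_t|\mathcal Y_{[1,t]})\big\|^2dt .$$

For $t\le2$ we have $\mathcal Y_{[1,t]}\subset\sigma(\omega_t)$, so the integrand is at most $\|\bar b\|^2$. Hence $K(1)-K(1-\epsilon)\le\frac\epsilon2\|\bar b\|^2$.

Take $\epsilon=1/n$ with $n\ge3$, and put $t_k=k\epsilon$ and $f_k=\mathrm E(\theta|\mathcal Y_{[t_{k+1},\,t_k+1]})$ for $0\le k<n$. By the chain rule and stationarity, $K(1)-K(1-\epsilon)$ is also the expected relative entropy of the increments on $[0,\epsilon]$ given $\mathcal Y_{[\epsilon,1]}$.

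The vector $f_0$ is $\mathcal Y_{[\epsilon,1]}$-measurable. We apply the entropy inequality $\mathrm E_Pg-\log\mathrm E_{P^0}e^g\le D(P\|P^0)$ conditionally, with $g=\ell f_0^\intercal Y_\epsilon$ and $\ell>0$. This gives

$$\ell\,\mathrm E(f_0^\intercal Y_\epsilon)-\tfrac12\ell^2\epsilon\|f_0\|^2\le\tfrac12\epsilon\|\bar b\|^2 .$$

Optimizing over $\ell$ and using $\|f_0\|\le\|\widehat\theta\|$ yields $\mathrm E(f_0^\intercal Y_\epsilon)\le\epsilon\|\widehat\theta\|\|\bar b\|$. By stationarity, the same bound holds for $\mathrm E\{f_k^\intercal(Y_{t_{k+1}}-Y_{t_k})\}$. Since $f_k$ is $\mathcal H_{t_{k+1}}$-measurable, (A.5) implies

$$\sum_k\int_{t_k}^{t_{k+1}}\mathrm E(f_k^\intercal c_t)\,dt\le\|\widehat\theta\|\,\|\bar b\| .$$

For $t\in[t_k,t_{k+1}]$, we have $[t+\epsilon,t+1-\epsilon]\subset[t_{k+1},t_k+1]\subset[t,t+1]$. Therefore

$$\|f_k-\widehat\theta_{1+t}\|\le\big\|\mathrm E(\theta|\mathcal Y_{[\epsilon,1-\epsilon]})-\widehat\theta_1\big\| .$$

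The right-hand side tends to zero by martingale convergence and the continuity of $Y$. Together with (A.3), this proves (A.7).

**Step 3: The two drifts coincide.** By (A.1), $\bar b$ is a nonnegative multiple of $\widehat\theta$. Hence $\|\widehat\theta\|\|\bar b\|=\mathrm E(\widehat\theta^\intercal\bar b)=\mathrm E(\widehat\theta^\intercal b)$. Since $b=\theta-\delta\widehat\theta$, relations (A.6) and (A.7) give

$$\int_0^1\mathrm E(b_{1+t}^\intercal c_t)\,dt\ \ge\ \mathrm E(\theta^\intercal b)-\delta\,\mathrm E(\widehat\theta^\intercal b)=\|b\|^2 .$$

Combining this with (A.3), we get $\int_0^1\|c_t-b_{1+t}\|^2dt\le0$. Thus $c_t=\theta-X(\omega_{1+t})$ almost everywhere.

**Step 4: The density factorizes.** Define

$$I=\int_0^1X(\omega_{1+t})^\intercal dY_{1+t}-\int_0^1X(\omega_{1+t})^\intercal d^*Y_t .$$

Stochastic integrals are unchanged by an equivalent change of measure. We may therefore compute $I$ under $G\otimes\mathbb W\otimes\mathbb W$, where it is a function of $(\omega_1,\omega_2)$ alone.

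Put $g(\theta,\omega)=\log p(\theta,\omega)-\theta^\intercal\omega(1)$, and equate (A.2) and (A.4). By Step 3, the quadratic terms cancel. The forward and backward integrals of $\theta$ are $\theta^\intercal z_2$ and $\theta^\intercal z_1$. We obtain

$$g(\theta,\omega_1)-g(\theta,\omega_2)=I(\omega_1,\omega_2)\qquad G\otimes\mathbb W\otimes\mathbb W\text{-almost everywhere.} \tag{A.8}$$

By Fubini's theorem, we can fix $\omega_2$ in (A.8). This gives $g(\theta,\omega)=-\chi(\theta)-\Lambda(\omega)$ for finite measurable functions $\chi$ and $\Lambda$.

Define $\Gamma$ from this $\chi$ as in (5). It is finite almost everywhere because $p$ is integrable, so it is finite and smooth everywhere by convexity. The posterior mean of $\theta$ is $\nabla\Gamma(z)$. Hence $X=\delta\nabla\Gamma(z)$ almost everywhere.

Lemma A1 now gives $I=\delta\Gamma(z_2)-\delta\Gamma(z_1)$. Substituting into (A.8) shows that $\Lambda(\omega)-\delta\Gamma(\omega(1))$ is constant. If $\delta=1$, the constant is zero because $p$ integrates to one. If $\delta<1$, we make it zero by moving a constant between $\chi$ and $\Lambda$.

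Thus $\Lambda=\Psi(z)$ with $\Psi=\delta\Gamma$. The first equation in (5) holds because $\theta\sim G$. So the equilibrium is the one constructed above from a solution of (5).

By Step 1, $D(\Pi\|G\otimes\phi)<\infty$. Also $z_2=\int_1^2b_t\,dt+B_2-B_1$ is square integrable. By Lemma A3(ii), $\Pi$ is the unique minimizer of $F$. It determines the rule and the law of $(\theta,\omega_1)$, and hence, by Lemma A2, the law of $(a,R)$. ∎

### A.5 Proofs of Theorem 2 and Its Corollaries

Put $H=\|\theta-\widehat\theta\|^2$. Since $b=(\theta-\widehat\theta)+\bar b$, we have $H=T\{(S^\star)^2-(S^{\rm OPT})^2\}$.

**Lemma A4.** *In equilibrium, $\mathrm E(b|\theta)=\mathrm E(z|\theta)$, and*

$$\mathrm E(\theta^\intercal z)=H+\|\widehat\theta\|\|\bar b\|,\qquad \|z\|^2=N+(1-\delta)\,\mathrm E(\theta^\intercal z)=N+(1-\delta)H+\|\bar b\|^2,$$

$$\|b-z\|^2=N+\delta H,\qquad W_2(\nu,\phi)^2\le2D(\nu\|\phi)\le\|\bar b\|^2,$$

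*where $W_2$ is the quadratic Wasserstein distance. In particular, $\|\mathrm E(b|\theta)\|^2\le N$ when $\kappa=\infty$.*

*Proof.* Given $\theta$, the density of $z$ is proportional to $\exp\{\theta^\intercal z-\Psi(z)-|z|^2/2\}$. Its score is $b-z$, which is square integrable. Integration by parts gives $\mathrm E(b-z|\theta)=0$ and $\mathrm E\{(b-z)^\intercal z\}=-N$.

The first relation yields $\mathrm E(\theta^\intercal z)=\mathrm E(\theta^\intercal b)=H+\|\widehat\theta\|\|\bar b\|$. The second yields $\|z\|^2=N+\mathrm E(b^\intercal z)$, and $\mathrm E(b^\intercal z)=(1-\delta)\mathrm E(\theta^\intercal z)$ by (A.1). Expanding $\|b-z\|^2$ and using $\|b\|^2=H+\|\bar b\|^2$ gives the third identity.

Finally, $\nabla\log(d\nu/d\phi)=(1-\delta)\nabla\Gamma=\bar b$. The two inequalities are therefore Talagrand's transport inequality and the Gaussian logarithmic Sobolev inequality (Bakry et al., 2014). ∎

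*Proof of the upper bound in (7).* Let $\xi\sim\phi$ satisfy $\|z-\xi\|=W_2(\nu,\phi)$ and be conditionally independent of $\theta$ given $z$. Then

$$\mathrm E(\theta^\intercal z)=\mathrm E(\theta^\intercal\xi)+\mathrm E\{\widehat\theta^\intercal(z-\xi)\}\le\sqrt T\mathcal M+\|\widehat\theta\|\|\bar b\| .$$

Lemma A4 gives $H\le\sqrt T\mathcal M$. ∎

*Proof of the lower bound in (7).* Related estimates for entropic couplings appear in Malamut and Sylvestre (2023). Take any coupling of $\theta$ with $\xi\sim\phi$, and make $\xi$ conditionally independent of $z$ given $\theta$. Since $\mathrm E(b-z|\theta)=0$,

$$\mathrm E(\theta^\intercal\xi)=\mathrm E\{\nabla\Psi(z)^\intercal\xi\}+\mathrm E(z^\intercal\xi).$$

By convexity, $\nabla\Psi(z)^\intercal(\xi-z)\le\Psi(\xi)-\Psi(z)$. If $\kappa=\infty$, the right-hand side has mean zero because $\nu=\phi$. If $\kappa<\infty$, then $\Psi=\kappa\log(d\nu/d\phi)$, and Jensen's inequality gives $\mathrm E\Psi(\xi)\le0\le\mathrm E\Psi(z)$. In both cases,

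$$\mathrm E\{\nabla\Psi(z)^\intercal\xi\}\le\mathrm E\{\nabla\Psi(z)^\intercal z\}=\delta\,\mathrm E(\theta^\intercal z).$$

Moreover, $\mathrm E(z^\intercal\xi)\le\frac12(N+\|z\|^2)=N+\frac12(1-\delta)\mathrm E(\theta^\intercal z)$. Since $\mathrm E(\theta^\intercal z)\ge0$, taking the supremum over couplings gives

$$\sqrt T\mathcal M\le N+\mathrm E(\theta^\intercal z)\le N+H+TS_0S^{\rm OPT}.$$

Dividing by $T$ completes the proof of (7). ∎

*Proof of (8).* We may assume that $\mathcal E>0$. The normal distribution maximizes entropy for a given second moment. Applied to $\theta-\widehat\theta$, this bounds the mutual information from below:

$$\mathrm{MI}(\theta;z)\ge\mathrm{ent}(\theta)-\frac N2\log\frac{2\pi eH}{N}=\frac N2\log\frac{T\mathcal EN}{H}.$$

Applied to $z$, it gives $\mathrm{ent}(z)\le\frac N2\log(2\pi e\|z\|^2/N)$.

The inequality of Stam (1959) states that a density on $\mathbb R^N$ whose score has mean square $J$ has entropy at least $\frac N2\log(2\pi eN/J)$. Applying it given $\theta$, and then using Jensen's inequality, we get $\mathrm{ent}(z|\theta)\ge\frac N2\log(2\pi eN/\|b-z\|^2)$. Since $\mathrm{MI}(\theta;z)=\mathrm{ent}(z)-\mathrm{ent}(z|\theta)$, it follows that

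$$T\mathcal E\le\frac HN\cdot\frac{\|z\|^2}{N}\cdot\frac{\|b-z\|^2}{N}.$$

By Lemma A4, each factor is at most $1+T(S^\star)^2/N$. This proves (8). ∎

*Proof of Corollary 1.* Each coordinate's covariance with $\xi_i$ is maximized by the monotone coupling, and these couplings can be chosen independently. Hence $\mathcal M=N\int_0^1Q\,\Phi^{-1}du$. The integral is the covariance of a nonconstant nondecreasing function and a strictly increasing function of a uniform variable, so it is positive.

Since $S_0=O(\sqrt N)$ and $1\ll T\ll N$, the terms $N/T$, $S_0S^{\rm OPT}$, and $(S^{\rm OPT})^2$ in (7) are all $o(N/\sqrt T)$. ∎

*Proof of Corollary 2.* Sums of one-asset solutions solve (5), so we may take $N=1$. Put $\vartheta=T^{1/2}\mu/\sigma$, $t_\rho=\sqrt{2\log(1/\rho)}$, and $\bar z=\mathrm E(z|\theta=\vartheta)$.

By uniqueness, $\Pi$ is invariant under a joint change of sign. Lemma A4 gives $T(S^\star)^2=H=\mathrm E(\theta z)=\rho\vartheta\bar z$. Hence $\bar z\ge0$, and the ratio of interest is $\bar z/\vartheta$.

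Since $H\le\rho\vartheta^2$, we have $\bar z\le\vartheta$. Since $H\le\sqrt T\mathcal M=2\vartheta\,\phi(\Phi^{-1}(1-\rho/2))$, we also have $\bar z\le(1+o(1))t_\rho$.

For the lower bound, fix $\epsilon\in(0,1)$ and suppose that $\bar z\le(1-\epsilon)t_\rho$. Let $A=\{|z|\le(1-\epsilon/2)t_\rho\}$. The negative log density of $z$ given $\theta$ has second derivative at least one, so $\mathrm{Var}(z|\theta)\le1$ by the Brascamp–Lieb inequality (Bakry et al., 2014). Chebyshev's inequality gives $\mathrm P(A^c|\theta=\vartheta)\le4/(\epsilon t_\rho)^2$.

By (6) and symmetry, the posterior odds of $\theta\ne0$ are proportional to $\cosh(\vartheta z)$. Thus $\mathrm P(\theta\ne0|z)$ increases in $|z|$. Its mean under $\phi$ is $\rho$, so on $A$ it is at most $\rho/\phi(A^c)$, which tends to zero. Since $|\widehat\theta|\le\vartheta\,\mathrm P(\theta\ne0|z)$, Lemma A4 gives

$$\bar z=\vartheta-\mathrm E(\widehat\theta|\theta=\vartheta)\ge\vartheta\Big(1-\frac{\rho}{\phi(A^c)}-\frac{4}{(\epsilon t_\rho)^2}\Big).$$

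So either $\bar z>(1-\epsilon)t_\rho$ or $\bar z\ge(1-o(1))\vartheta$, with an error that depends only on $\rho$ and $\epsilon$. As $\epsilon$ is arbitrary, the claim follows. ∎

### A.6 Proofs for Sections 3 and 4

*Proof of Proposition 1.* Convergence follows from Lemma A2. Given $\Psi$, define $\chi$ and $\Gamma$ by the first two equations in (5). The steady-state density of $z$ is $\nu=\phi\,e^{\Gamma-\Psi}$. Hence $\Gamma$ is finite almost everywhere, and by convexity it is finite and smooth everywhere. The posterior mean of $\theta$ given the window is $\nabla\Gamma(z)$. Therefore $\bar b=\nabla\Gamma-\nabla\Psi=z+\nabla\log\nu(z)$, which is (10). ∎

*Proof of Theorem 3.* Suppose that $\Psi_n$ is smooth and convex, and define $\chi_n$ and $\Gamma_n$ from it as in the preceding proof. Then $\log(\nu_n/\phi)=\Gamma_n-\Psi_n$. Step S2 therefore reads $\Psi_{n+1}=\delta\Gamma_n$. This function is smooth and convex, and the update is the Sinkhorn iteration for (5).

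Put $D_n=D(\Pi\|\Pi_n)$. We have $D_0\le F(\Pi)\le F(G\otimes\phi)=\frac12TS_0^2$. Let $\widetilde\Pi(d\theta,dz)=\nu(dz)\,\Pi_n(d\theta|z)$. The chain rule, applied in each order, gives

$$D_n-D(\nu\|\nu_n)=D(\Pi\|\widetilde\Pi)\ge\mathrm E\,D\big(\Pi(\cdot|\theta)\,\|\,\widetilde\Pi(\cdot|\theta)\big).$$

With $f=\Gamma-\Gamma_n$, the conditional laws satisfy $\widetilde\Pi(dz|\theta)\propto e^{f}\,\Pi(dz|\theta)$ and $\Pi_{n+1}(dz|\theta)\propto e^{\delta f}\,\Pi(dz|\theta)$. By Jensen's inequality,

$$\log\mathrm E_\Pi(e^{\delta f}|\theta)-\delta\,\mathrm E_\Pi(f|\theta)\le\delta\big\{\log\mathrm E_\Pi(e^{f}|\theta)-\mathrm E_\Pi(f|\theta)\big\}.$$

The left-hand side is $D(\Pi(\cdot|\theta)\|\Pi_{n+1}(\cdot|\theta))$, and the term in braces is $D(\Pi(\cdot|\theta)\|\widetilde\Pi(\cdot|\theta))$. Averaging over $\theta$ gives

$$D_{n+1}\le\delta\,\{D_n-D(\nu\|\nu_n)\}.$$

For $\delta<1$, we iterate this inequality. For $\delta=1$, we sum it over $n$ and use $\nu=\phi$. ∎

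*Proof of Proposition 2.* The first claim is the formula for $\|z\|^2$ in Lemma A4. The second follows from $2D(\nu\|\phi)\le\|\bar b\|^2$ and $\|\bar b\|\le(1-\delta)\|\theta\|$. ∎

*Proof of Proposition 3.* In the given economy, $\Psi=0$ and $\nu=e^{\Gamma}\phi$. Let $\widetilde G=e^{-\chi}G$, whose Laplace transform is $e^\Gamma$. Let $\widetilde G^{*n}$ be its $n$-fold convolution, and define

$$\Pi'(d\theta,dz)=e^{\theta^\intercal z-(n-1)\Gamma(z)}\,\widetilde G^{*n}(d\theta)\,\phi(dz).$$

Under $\Pi'$, the law of $z$ is $\nu$. Given $z$, the vector $\theta$ is a sum of $n$ independent draws from the original posterior. Its marginal law $G'$ therefore has a finite second moment, and its expected posterior variance is $nH$.

Put $\Psi'=(n-1)\Gamma$, and define $\chi'$ from $\Psi'$ by the first equation in (5). Then $G'=e^{\chi'}\widetilde G^{*n}$, so that $\Gamma'=n\Gamma$ and $\Psi'=\frac{n-1}{n}\Gamma'$. This is system (5) for $G'$ at $\kappa=n-1$. By Theorem 1, $\Pi'$ is the equilibrium law. By Theorem 1(c) and (10), the law of the window and $S^{\rm OPT}$ depend only on $\nu$. ∎

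*Proof of Proposition 4.* The investor can compute $x_s$ for every $s\in[t-T',t]$, and hence can form

$$\widetilde a=\frac1{T'}\Big(R_t-R_{t-T'}+\int_{t-T'}^tx_s\,ds\Big)=a+\frac{\Sigma_u^{1/2}(B_t-B_{t-T'})}{T'} .$$

The estimate $\widetilde a-x_t$ of $\alpha_t$ has mean squared error $N/T'$ in the norm defined by $\Sigma_u^{-1}$. The investor's conditional expectation of $\alpha_t$ has an error no larger. By orthogonality, its mean squared norm is at least $(S^\star)^2-N/T'$. This norm is the Sharpe ratio of the investor's mean-variance portfolio. ∎
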